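# Guaranteed bounds for optimal stopping from continuous martingale paths: optimal width and market completeness

Claude

*Autonomous unpublished manuscript*

We study finite-sample confidence intervals for the value of a stopping problem when nothing is known about discounted prices except that they form a continuous local martingale. The data are $n$ independent, continuously observed paths. Rewards are bounded, and there are finitely many decision dates and actions. For every price law that has no atoms by the first decision date, we determine the smallest width attainable at that law by an interval that is valid for all laws. Up to universal factors and an additive term $\log(1/\beta)/n$, where $\beta\le 1/16$ is the error level, this width is a mean–standard deviation version of the duality gap of information relaxation. It is either $O(1/n)$ or at least of order $n^{-1/2}$. It tends to zero for all problems if and only if the market is complete from the first decision date onwards. For Lipschitz rewards, we also give a procedure that is valid for all laws and learns the volatility from the data. It attains width $O(1/n)$ on any given class of Lipschitz volatility models with entropy exponent below one.

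**Keywords:** Stochastic programming, Optimal stopping, Finite sample guarantees, Information relaxation, Market completeness

## 1. Introduction

The value of an optimal stopping problem is commonly estimated from a scenario fan, that is, from independent sample paths (Longstaff and Schwartz, 2001). A lower confidence bound follows from evaluating any stopping rule on fresh paths. An upper bound is harder, because it must exclude every better rule, and a fan shows only one continuation of each history.

Glanzer et al. (2025) address this difficulty by propagating kernel-based uniform confidence bands through the dynamic programming recursion. Their bounds involve constants that describe the unknown continuation functions and must be supplied by side information or further experiments. At the other extreme, Wu and Rus (2027) show that, for atomless observations, a distribution-free bound cannot improve on the value of a clairvoyant decision maker.

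Option pricing lies between these two situations, since under the pricing measure discounted prices are known to be local martingales. Trading gains can therefore serve as penalties in the dual bounds of Rogers (2002), Haugh and Kogan (2004) and Brown et al. (2010); see also Belomestny et al. (2009). We ask what *any* statistical method can guarantee from this information alone.

Our main contribution answers this question for each price law and each sample size (Theorem 3.1). We consider continuously observed continuous prices, bounded rewards, and finitely many dates and actions. The true law is assumed to have no atoms by the first decision date. The smallest attainable width is then, up to universal factors and an additive term $\log(1/\beta)/n$, the smallest duality gap penalised by the standard deviations of the primal and dual estimators. In this sense no method improves on information relaxation with trading gains as penalties. The constants do not depend on the dimension or on the number of dates or actions. The optimal interval uses a hedge suited to the true law, but its validity holds for every law.

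Our second contribution is a statistical counterpart of the second fundamental theorem of asset pricing (Theorems 3.2 and 4.1). Under the same assumptions, the optimal width is $O(1/n)$ when the contract has a unique arbitrage-free price, and at least of order $n^{-1/2}$ otherwise. It vanishes for all contracts exactly when the market is complete from the first decision date onwards. A single procedure, independent of the law, attains the limiting width.

Finally, we give finite-sample rates when the model has to be learned (Theorem 4.2). For Lipschitz rewards and Lipschitz volatilities from a given class with entropy exponent $\gamma$, the width is $O(1/n)$ if $\gamma<1$ and $O(n^{-1/\gamma})$ if $\gamma>1$. The exponent $1/\gamma$ cannot be improved in general. The guarantee survives if the assumed class is wrong.

Several ingredients have precedents. Hiding information in a large random table is the device of Barber (2020) and Wu and Rus (2027); we must do so while keeping prices martingales. The role of enlarged filtrations and exercise-dependent hedges is known from Hobson and Neuberger (2016) and Aksamit et al. (2019). Belomestny (2013) penalises the variance of dual estimators, and Schoenmakers et al. (2013) study zero-variance duals. Benchmarking intervals at a fixed law follows Donoho and Liu (1991) and Cai et al. (2013), and the link between variance penalties and $\chi^2$-neighbourhoods is as in Duchi and Namkoong (2019). To our knowledge, the matching finite-sample bounds and the resulting classification are new.

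Section 2 introduces the model and three lemmas. Section 3 determines the optimal width. Section 4 treats complete markets and unknown volatility. Section 5 discusses a Bermudan put, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Certificates for the optimal value

### 2.1. Problem formulation and assumptions

Let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\mathbb R^d$ with a known starting point. Let $S$ be the coordinate process and $\mathcal F_t=\sigma(S_s:s\le t)$, without augmentation. For an integer $r\ge1$, write $S^r$ for $S$ stopped when $|S-S_0|$ first reaches $r$. Denote by $\mathcal M$ the set of laws under which every $S^r$ is a martingale, that is, under which $S$ is a local martingale. We assume:

**(A1) Data:** We observe $n$ independent paths from an unknown $P\in\mathcal M$.

**(A2) Decisions:** Actions are taken at dates $0<t_1<\dots<t_T\le1$, and we set $t_0=0$, $t_{T+1}=1$. The admissible action sequences $a=(a_1,\dots,a_T)$ form a finite set $\mathcal A$. Each has a known Borel reward $R_a:\Omega\to[0,1]$.

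A *policy* is a map $\pi:\Omega\to\mathcal A$ whose $j$-th component is $\mathcal F_{t_j}$-measurable. The optimal value under a law $Q$ is
$$V(Q)=\sup_\pi\mathbb E_Q R_\pi .$$
Optimal stopping is the case where $a$ selects one date. Swing options and switching problems with finitely many modes are also covered. A law is *diffuse* if its restriction to $\mathcal F_{t_1}$ has no atoms.

Throughout, $0<\beta\le1/16$ and
$$\varepsilon=\log(1/\beta)/n.$$

**Definition 2.1.** A possibly randomised interval $[L,U]$ computed from the data is *guaranteed* if
$$Q^n[L\le V(Q)\le U]\ge1-\beta\qquad\text{for all }Q\in\mathcal M.$$
The *optimal width* $w_n(P)$ is the infimum of all $w$ such that some guaranteed interval satisfies $P^n[U-L\le w]\ge1-\beta$.

### 2.2. Hedges and certificates

A *trade* is a process
$$g(t)=h\cdot\big(S^r_{s'\wedge t}-S^r_{s\wedge t}\big),$$
where $s<s'$ and $h$ is bounded and $\mathcal F_s$-measurable. It is a bounded continuous martingale under every $Q\in\mathcal M$. A trade can be split at any intermediate time into two trades.

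A *prefix* $b$ of length $j\in\{0,\dots,T\}$ consists of the first $j$ actions of an admissible sequence. A *hedge* $G$ assigns to each such prefix a finite sum $g_b$ of trades within $[t_j,t_{j+1}]$. Its gain along $a$ is
$$G_a(t)=\sum_{b\text{ prefix of }a}g_b(t).$$
We omit the time argument when $t=1$. Hedges form a vector space. For each policy $\pi$, the process $G_\pi(t)$ is a bounded martingale under every $Q\in\mathcal M$.

A *plan* is a family of Borel functions $y_a\ge0$ with $\sum_ay_a=1$. It may depend on the whole path. Let $y_b$ be the sum of $y_a$ over the extensions $a$ of $b$. The plan is *non-anticipative* if $y_b$ is $\mathcal F_{t_j}$-measurable for each prefix of length $j$. Drawing its actions one at a time shows that such a plan is a mixture of policies.

**Definition 2.2.** Let $Y$ be a bounded Borel function on $\Omega$.

- $Y$ is an *upper certificate* if $Y\ge\max_a(R_a-G_a)$ for some hedge $G$.
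- $Y$ is a *lower certificate* if $Y\le\sum_ay_aR_a-g$ for some non-anticipative plan $y$ and some finite sum of trades $g$.

For all $Q\in\mathcal M$, upper certificates satisfy $\mathbb E_QY\ge V(Q)$ and lower certificates satisfy $\mathbb E_QY\le V(Q)$. For $x\ge0$, define
$$\Psi^+(x)=\inf_{Y\text{ upper}}\big\{\mathbb E_PY+\sqrt x\,\mathrm{sd}_P(Y)\big\},\qquad \Psi^-(x)=\sup_{Y\text{ lower}}\big\{\mathbb E_PY-\sqrt x\,\mathrm{sd}_P(Y)\big\},$$
and let $\Delta(x)=\Psi^+(x)-\Psi^-(x)$ be the *penalised duality gap*. We have $\Psi^-(0)=V(P)$, and we write
$$\bar V(P)=\Psi^+(0)=\inf_G\mathbb E_P\max_a(R_a-G_a).$$
Since $\Delta$ is an infimum of affine functions of $\sqrt x$ with non-negative coefficients,
$$\Delta(\kappa^2x)\le\kappa\,\Delta(x)\qquad(\kappa\ge1).\tag{1}$$

### 2.3. Three lemmas

A certificate with a small variance under $P$ may take very large values under other laws. The first lemma removes this problem by closing all positions after a large loss.

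**Lemma 2.1 (Stop-loss).** *Let $Y$ be an upper certificate with mean $\mu$ and standard deviation $\tau$ under $P$, and let $m\ge1$. There is a Borel function $Y'$ with $|Y'-\mu|\le2m$ on $\Omega$ such that $V(Q)\le\mathbb E_QY'$ for all $Q\in\mathcal M$, and*
$$\mathbb E_PY'\le\mu+\frac{\tau^2}{m^2}+\frac{\tau^2}{m},\qquad \mathbb E_P(Y'-\mu)^2\le5\tau^2.$$

If $Y$ is a lower certificate with plan $y$, then $1-Y$ is an upper certificate for the single-action problem with reward $1-\sum_ay_aR_a$. The lemma therefore applies to lower certificates by reflection.

Call a plan *compatible* with $Q$ if $\mathbb E_Q\sum_ay_aG_a=0$ for every hedge $G$. Such a plan may anticipate the future, but its actions reveal nothing that can be traded on at a profit.

**Lemma 2.2 (Duality).** *For each $x\ge0$ there are laws $Q^+,Q^-\in\mathcal M$, absolutely continuous with respect to $P$, with $\mathbb E_P(dQ^\pm/dP)^2\le1+x$, and a plan $y$ compatible with $Q^+$, such that*
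$$\mathbb E_{Q^+}\sum_ay_aR_a=\Psi^+(x),\qquad V(Q^-)=\Psi^-(x).$$

The third lemma shows that a finite sample cannot rule out the value of a compatible plan.

**Lemma 2.3 (Concealment).** *Let $Q\in\mathcal M$ be diffuse, let $y$ be compatible with $Q$, and put $v=\mathbb E_Q\sum_ay_aR_a$.*

*(i) For every $\delta>0$ there is $Q'\in\mathcal M$ with $Q'\ll Q$ and $V(Q')\ge v-\delta$.*

*(ii) Every guaranteed interval satisfies $Q^n[U\ge v]\ge1-\beta$.*

## 3. The optimal width of guaranteed bounds

**Theorem 3.1 (Optimal width).** *Assume (A1) and (A2), and let $P$ be diffuse. For every $n\ge1$,*
$$\tfrac13\,\Delta(\varepsilon)\le w_n(P)\le16\,\Delta(\varepsilon)+24\,\varepsilon .$$
*The upper bound does not require diffuseness.*

*Proof.* We first construct an interval and then prove the converse.

(i) *Construction.* Put $\varepsilon'=\log(2/\beta)/n\le5\varepsilon/4$. Take an upper certificate with mean $\mu$ and standard deviation $\tau$ under $P$, and apply Lemma 2.1 with $m=1+\tau/\sqrt{\varepsilon'}$. Set $\xi=(Y'-\mu)/(4m)\in[-\frac12,\frac12]$, let $\xi_i$ be its value on path $i$, and define
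$$U=\mu+4m\Big(\frac1n\sum_{i=1}^n(\xi_i+\xi_i^2)+\varepsilon'\Big).$$

For $|z|\le\frac12$ we have $e^{-z-z^2}\le1-z$ (cf. Fan et al., 2015). Hence, for every $Q\in\mathcal M$,
$$\mathbb E_{Q^n}\exp\Big(-\sum_i(\xi_i+\xi_i^2)\Big)\le\exp(-n\mathbb E_Q\xi).$$
By Markov's inequality, $U\ge\mathbb E_QY'\ge V(Q)$ with $Q^n$-probability at least $1-\beta/2$.

For $|z|\le\frac12$ we also have $e^{z+z^2}\le1+z+4z^2$. Thus, with $P^n$-probability at least $1-\beta/2$,
$$\frac1n\sum_i(\xi_i+\xi_i^2)\le\mathbb E_P\xi+4\mathbb E_P\xi^2+\varepsilon'.$$
Using $\tau^2/m^2\le\varepsilon'$ and $\tau^2/m\le\tau\sqrt{\varepsilon'}$, we obtain on this event
$$U\le\mathbb E_PY'+\frac{5\tau^2}{m}+8m\varepsilon'\le\mu+14\tau\sqrt{\varepsilon'}+9\varepsilon'\le\mu+16\tau\sqrt\varepsilon+12\varepsilon .$$

Construct $L$ from a lower certificate by reflection. The interval $[L,U]$ is guaranteed. Optimising over both certificates and using (1) gives
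$$w_n(P)\le\Delta(256\varepsilon)+24\varepsilon\le16\Delta(\varepsilon)+24\varepsilon.$$

(ii) *Converse.* Suppose a guaranteed interval satisfies $P^n[U-L\le w]\ge1-\beta$. Then the event
$$E=\{V(P)-w\le L,\ U\le V(P)+w\}\tag{2}$$
has $P^n$-probability at least $1-2\beta$. Take $Q^\pm$ from Lemma 2.2 with $x=\varepsilon/2$. The Cauchy–Schwarz inequality gives
$$(Q^\pm)^n[E^c]\le\big(2\beta(1+\varepsilon/2)^n\big)^{1/2}\le\big(2\sqrt\beta\big)^{1/2}<1-\beta .$$

The law $Q^+$ is diffuse because $Q^+\ll P$. By Lemma 2.3, the event $\{U\ge\Psi^+(\varepsilon/2)\}$ has $(Q^+)^n$-probability at least $1-\beta$, so it intersects $E$. Hence $w\ge\Psi^+(\varepsilon/2)-V(P)$.

Likewise, the event $\{L\le V(Q^-)\}$ intersects $E$, so $w\ge V(P)-\Psi^-(\varepsilon/2)$. Adding the two inequalities and using (1) yields
$$w\ge\tfrac12\Delta(\varepsilon/2)\ge\tfrac13\Delta(\varepsilon).\qquad\square$$

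We say that the problem has a *unique price at $P$* if $V(Q)=V(P)$ for all $Q\in\mathcal M$ with $Q\ll P$.

**Theorem 3.2 (Limit and rates).** *Assume (A1) and (A2), and let $P$ be diffuse.*

*(a) Every guaranteed interval contains $[V(P),\bar V(P)]$ with $P^n$-probability at least $1-2\beta$. There is one sequence of guaranteed intervals whose endpoints converge almost surely to $V(Q)$ and $\bar V(Q)$ under every $Q\in\mathcal M$. Consequently,*
$$w_n(P)\to\bar V(P)-V(P).$$

*(b) If the price is unique at $P$, then $w_n(P)\le24\varepsilon$. Otherwise $\Delta(1)>0$, and $w_n(P)\ge\frac13\Delta(1)\sqrt\varepsilon$ whenever $\varepsilon\le1$.*

*(c) For every diffuse $Q_0\in\mathcal M$ and $\varepsilon\le1$, we have $w_n(P)\ge\frac14|V(Q_0)-V(P)|\,\varepsilon$.*

*Proof.* (a) The first claim follows from Lemma 2.2 with $x=0$, for which $Q^+=P$, and Lemma 2.3.

For the second, fix a countable dense set of times containing $t_0,\dots,t_{T+1}$. For each such time $s$, fix a countable algebra of cylinder sets generating $\mathcal F_s$. Consider the hedges that use these times and rational simple functions over these algebras. Consider also the policies that are measurable with respect to these algebras. Both families are countable. Under any $Q$, the first approximates every hedge in $L^1(Q)$, and the second approximates every policy in probability.

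Enumerate the resulting certificates $Y_k^+=\max_a(R_a-G^k_a)$ and $Y_k^-=R_{\pi^k}$, and let $B_k$ bound both in absolute value. Put
$$\rho_{k,n}=B_k\sqrt{2\log(2^{k+1}n^2/\beta)/n}.$$
With $\widehat{\mathbb E}_n$ denoting the sample mean, set
$$U_n=\min_{k\le n}\big(\widehat{\mathbb E}_nY_k^++\rho_{k,n}\big),\qquad L_n=\max_{k\le n}\big(\widehat{\mathbb E}_nY_k^--\rho_{k,n}\big).$$
By Hoeffding's inequality, $L_n\le V(Q)$ and $U_n\ge\bar V(Q)$ with probability at least $1-\beta/n^2$. The Borel–Cantelli lemma and the strong law for each fixed $k$ give the stated limits. The limit of $w_n(P)$ follows from the two claims, since $3\beta<1$.

(b) If the price is unique, Lemmas 2.2 and 2.3(i) give $\Psi^+(x)\le V(P)\le\Psi^-(x)$. Hence $\Delta\equiv0$, and Theorem 3.1 applies.

Conversely, suppose $\Delta(1)=0$. Then there are upper certificates whose means tend to $V(P)$ and whose standard deviations tend to zero. Lemma 2.1 with $m=1$ produces uniformly bounded functions $Y'_k$ that converge to $V(P)$ in $P$-probability. For $Q\in\mathcal M$ with $Q\ll P$, they also converge in $Q$-probability, so
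$$V(Q)\le\lim_k\mathbb E_QY'_k=V(P).$$
Reflection gives the reverse inequality, so the price is unique. Thus a non-unique price forces $\Delta(1)>0$, and (1) gives $\Delta(\varepsilon)\ge\sqrt\varepsilon\,\Delta(1)$.

(c) Put $p=1-e^{-\varepsilon/2}\ge\varepsilon/4$ and $Q=(1-p)P+pQ_0$. Then $Q^n\ge\sqrt\beta\,P^n$, so the event $E$ in (2) satisfies $Q^n[E]\ge\sqrt\beta(1-2\beta)>\beta$. Let $v=(1-p)V(P)+pV(Q_0)$.

Since $V$ is convex, $V(Q)\le v$, and so $Q^n[L\le v]\ge1-\beta$. Next, for policies $\pi$ and $\pi_0$, the plan
$$y_a=(1-p)\frac{dP}{dQ}\mathbf 1\{\pi=a\}+p\frac{dQ_0}{dQ}\mathbf 1\{\pi_0=a\}$$
is compatible with $Q$. Taking nearly optimal policies for $P$ and $Q_0$, Lemma 2.3 gives $Q^n[U\ge v]\ge1-\beta$. Both events intersect $E$, so $w\ge|v-V(P)|=p\,|V(Q_0)-V(P)|$. $\square$

**Remark 3.1.** All alternative laws used in Theorem 3.1 are absolutely continuous with respect to $P$. Its lower bound therefore persists if one also knows any property that $P$-almost every path has, such as positivity of prices or bounds on the volatility.

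**Remark 3.2.** Theorem 3.2(a) also holds, with the same proof, for discrete-time martingales in a known bounded set, with trades restricted to the observation dates. The upper bound in Theorem 3.1 uses continuity of the paths through Lemma 2.1.

## 4. Guaranteed bounds in complete markets

### 4.1. A characterisation of completeness

We call $P$ *complete after $t$* if every bounded Borel claim is an $L^1(P)$-limit of variables $c+g$. Here $c$ is bounded and $\mathcal F_t$-measurable, and $g$ is a finite sum of trades within $[t,1]$. For $t=0$ this is the usual notion of a complete market, which is related to the extremality of $P$ in $\mathcal M$ (Jacod and Yor, 1977).

**Theorem 4.1 (Completeness).** *Fix $t_1\in(0,1)$ and a diffuse $P\in\mathcal M$. Consider all problems satisfying (A2) with first decision date $t_1$.*

*(a) We have $w_n(P)\to0$ for all of them if and only if $P$ is complete after $t_1$. If it is not, convergence fails for a stopping problem with two dates.*

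*(b) We have $w_n(P)=O(1/n)$ for all of them if and only if $P$ is complete after $0$.*

*Proof.* (a) Suppose $P$ is complete after $t_1$. By Lemma 2.2, some plan $y$ compatible with $P$ has value $\bar V(P)$. For a prefix $b$ of length $j\ge1$, put
$$f=y_b-\mathbb E_P[y_b\mid\mathcal F_{t_j}].$$
This bounded variable is orthogonal to all bounded $\mathcal F_{t_j}$-measurable variables, including trades that end by $t_j$. It is also orthogonal to all trades after $t_j$, by compatibility and the martingale property. Completeness gives $f=0$. Thus $y$ is almost surely non-anticipative, and $\bar V(P)=V(P)$.

Otherwise, choose a claim $X$ with values in $[0,1]$ that cannot be approximated. Let stopping at $t_1$ pay $Z=\mathbb E_P[X\mid\mathcal F_{t_1}]$, and let stopping at time $1$ pay $X$. Then $V(P)=\mathbb E_PX$. Since trades have mean zero,
$$\bar V(P)-V(P)=\inf_g\mathbb E_P(X-Z-g)^+=\tfrac12\inf_g\mathbb E_P|X-Z-g|>0,$$
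where $g$ ranges over finite sums of trades within $[t_1,1]$. Theorem 3.2(a) concludes the proof of (a).

(b) Suppose $P$ is complete after $0$, and let $Q\in\mathcal M$ with $Q\ll P$. For a claim $X$ with values in $[0,1]$, choose $c_k+g_k\to X$ in $L^1(P)$. Then $c_k\to\mathbb E_PX$, and Doob's maximal inequality gives $P[\sup_t|g_k(t)|\ge2]\to0$.

Stop $g_k$ when it reaches $\pm2$. The stopped gains converge boundedly to $X-\mathbb E_PX$ in $P$-probability, and hence in $Q$-probability. They have mean zero under $Q$, so $\mathbb E_QX=\mathbb E_PX$. Therefore $Q=P$, and every problem has a unique price.

If $P$ is not complete after $0$, the Hahn–Banach theorem gives a non-zero $f$ with $|f|\le1$ that is orthogonal to constants and trades. Then $(1+f)P\in\mathcal M$, and the claim $(1+f)/2$ has a non-unique price. In both cases Theorem 3.2(b) applies. $\square$

### 4.2. The bounding procedure for an unknown volatility

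The interval in Theorem 3.1 is valid for every law, but it is narrow only if its certificates suit $P$. We now obtain rates without knowing $P$. Fix $\Lambda\ge1$, use the Frobenius norm for matrices, and assume:

**(A3) Lipschitz rewards:** $|R_a(\omega)-R_a(\omega')|\le\Lambda\sup_t|\omega_t-\omega'_t|$ for all $a$.

A *volatility model* is a Borel map $\sigma(t,\omega)$ into the symmetric positive semi-definite matrices, bounded along the constant path, such that
$$|\sigma(t,\omega)-\sigma(t,\omega')|\le\Lambda\sup_{s\le t}|\omega_s-\omega'_s|.$$
Let $P_\sigma\in\mathcal M$ be the law of the unique strong solution of $dS_t=\sigma(t,S)\,dW_t$.

There is a single Borel function of the path that equals the quadratic variation $\langle S\rangle$ almost surely under every $Q\in\mathcal M$ (Karandikar, 1995). The *misfit* of a model on a path is therefore observable. It is defined by
$$e_\sigma=\operatorname*{ess\,sup}_{t\le1}\big|(d\langle S\rangle_t/dt)^{1/2}-\sigma(t,S)\big|,$$
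with $e_\sigma=\infty$ unless $\langle S\rangle$ is absolutely continuous with positive semi-definite derivative.

**Lemma 4.1 (Stability).** *Assume (A2) and (A3), and put $C_\Lambda=1+2^{\lceil36\Lambda^2\rceil}$. For every volatility model $\sigma$ and every $Q\in\mathcal M$,*
$$|V(Q)-V(P_\sigma)|\le C_\Lambda\,\mathbb E_Q[e_\sigma\wedge1].$$

The lemma uses a synchronous coupling, as in the stability theory of Backhoff-Veraguas et al. (2020). Its right-hand side can be estimated from a fan without any assumption on $Q$ beyond $Q\in\mathcal M$.

Let $\Sigma$ be a given class of volatility models. Let $H(\delta)<\infty$ be the logarithm of the smallest number of supremum-norm balls of radius $\delta$, centred in $\Sigma$, that cover it. Fix a dense sequence in $\Sigma$. Given $2n$ paths, proceed as follows:

(i) Let $\hat\sigma$ be the first model in the sequence whose misfit is at most $1/n$ on each of the first $n$ paths. If there is none, take the first model.

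(ii) Compute the average $\bar e$ of $e_{\hat\sigma}\wedge1$ over the other $n$ paths.

(iii) Report the interval $V(P_{\hat\sigma})\pm2C_\Lambda(\bar e+\varepsilon)$.

**Theorem 4.2 (Unknown volatility).** *Assume (A2) and (A3). The interval in (iii) is guaranteed on all of $\mathcal M$, however $\hat\sigma$ is chosen from the first $n$ paths.*

*Suppose $\hat\sigma$ is chosen as in (i), $H(\delta)\le A\delta^{-\gamma}$ for $\delta\le1$, and $P=P_\sigma$ with $\sigma\in\Sigma$. Then, for $n\ge2$ and with probability at least $1-2\beta$, the width is at most*
$$C\varepsilon+C\begin{cases}n^{-1},&\gamma<1,\\ n^{-1}\log n,&\gamma=1,\\ n^{-1/\gamma},&\gamma>1,\end{cases}$$
*where $C$ depends only on $\Lambda$, $A$ and $\gamma$.*

*Proof.* Condition on the first $n$ paths and put $X=e_{\hat\sigma}\wedge1$. Since $0\le X\le1$, we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^{X}\le e^{2\mathbb EX}$. Hence, under any law, each of the inequalities
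$$\mathbb EX\le2(\bar e+\varepsilon),\qquad \bar e\le2\mathbb EX+\varepsilon\tag{3}$$
holds with probability at least $1-\beta$. The first inequality and Lemma 4.1 prove the guarantee.

Now let $P=P_\sigma$ with $\sigma\in\Sigma$. Step (i) almost surely finds a model with the required fit. Fix $K$ with $2^{-K}\ge1/n$. For $1\le k\le K$, take a minimal $2^{-k}$-net of $\Sigma$ and put
$$p_k=\frac{H(2^{-k})+k+1+\log(1/\beta)}{n}.$$
Suppose a net element has misfit above $2\cdot2^{-k}$ with probability greater than $p_k$. The probability that its misfit is at most $2\cdot2^{-k}$ on all $n$ paths is then at most $e^{-np_k}$. By a union bound, with probability at least $1-\beta$ this happens for no such element and no $k$.

The net element closest to $\hat\sigma$ does have misfit at most $2\cdot2^{-k}$ on those paths. Thus $P[e_{\hat\sigma}>3\cdot2^{-k}]\le p_k$ for all $k\le K$, and integration gives
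$$\mathbb E_PX\le3\cdot2^{-K}+3\sum_{k=1}^K2^{-k}p_k .$$
Choose $2^{-K}$ of order $n^{-1/\max(1,\gamma)}$ and apply the second inequality in (3). $\square$

For example, let $\sigma(t,\omega)=f(t,\varphi(\omega_t))$, where $\varphi$ is a known Lipschitz map into $[0,1]^q$ and $f$ lies in a Hölder ball of order $\alpha\ge1$. Then $\gamma=(q+1)/\alpha$ (Kolmogorov and Tikhomirov, 1961). The width is $o(n^{-1/2})$ when $\alpha>(q+1)/2$ and $O(1/n)$ when $\alpha>q+1$, for any number of exercise dates.

By Theorem 3.2(c), the order $1/n$ is optimal whenever the value differs between diffuse laws. The next result treats $\gamma>1$. Its proof uses moment matching in the manner of Lepski et al. (1999).

**Proposition 4.1.** *For every $\gamma>1$ and $\eta>0$ there are constants $\Lambda,A,c>0$, a dimension $d$, a two-date stopping problem satisfying (A3), and a class $\Sigma$ with $H(\delta)\le A\delta^{-\gamma}$, with the following property. For all large $n$ and every guaranteed interval, there is $\sigma\in\Sigma$ such that*
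$$P_\sigma^n\big[U-L>cn^{-1/\gamma-\eta}\big]>\beta.$$

*Proof.* Choose an integer $d\ge\gamma$ and put $\alpha=d/\gamma$. Choose an even $k$ with $k/((k-1)\gamma)\le1/\gamma+\eta$. Let $\psi_1,\dots,\psi_k:\mathbb R\to[0,1]$ be Lipschitz, with disjoint supports and a common positive mean $\bar\psi$ under $\mathcal N(0,1/3)$.

Take $S_0=0$. Let $\Sigma$ consist of the models with $\sigma=I$ up to time $2/3$ and
$$\sigma(t,\omega)=\Big(1+\sum_{l=1}^kf_l(\omega_{1/3})\,\psi_l(\omega^1_{2/3}-\omega^1_{1/3})\Big)I\qquad(t>2/3).$$
Here $\omega^1$ is the first coordinate, and the $f_l$ are supported in $[0,1]^d$ with Hölder norm of order $\alpha$ at most $1/2$. This class has entropy exponent $d/\alpha=\gamma$.

Put $F(z)=\mathbb E\min\{1,(1+z)|\mathcal N(0,1/3)|\}$, which is smooth on $[-\frac12,\frac12]$ with $F'(0)>0$. Stopping at time $1/3$ pays $F(0)$, and stopping at time $1$ pays $\min\{1,|\omega^1_1-\omega^1_{2/3}|\}$. A Taylor expansion gives
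$$V(P_\sigma)=F(0)+F'(0)\bar\psi\;\mathbb E\Big(\sum_lf_l(S_{1/3})\Big)^++O\big(\max_l\|f_l\|_\infty^2\big).$$

Divide $[0,1]^d$ into $M=h^{-d}$ cubes of side $h$. On cube $i$, let $f_l$ be a fixed non-negative smooth bump, rescaled to that cube and multiplied by $h^\alpha\zeta_{il}$, where $\zeta_{il}=\pm1$. Then
$$V(P_\sigma)=F(0)+h^\alpha\sum_iq_i\Big(\sum_l\zeta_{il}\Big)^++O(h^{2\alpha}),$$
with positive weights $q_i$ of order $1/M$.

Consider two priors under which the vectors $\zeta_i$ are independent. Under the first they are uniform on the sign vectors with product $+1$, and under the second on those with product $-1$. The prior means of $(\sum_l\zeta_{il})^+$ differ, because
$$\Big|\sum_{j=0}^k(-1)^j\binom kj|k-2j|\Big|=4\binom{k-2}{k/2-1}\ne0.$$
By Chebyshev's inequality, the values under the two priors concentrate within $o(h^\alpha)$ of two numbers at distance at least $c_0h^\alpha$, for some $c_0>0$.

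Given its history up to time $2/3$, each path depends on at most one sign. Any $k-1$ signs of a cube are independent and uniform under both priors. The two sample laws therefore agree unless some cube contains $S_{1/3}$ for $k$ of the paths. This event has probability $O(n^kM^{1-k})$, which is at most $1/4$ when $M$ is a suitably large multiple of $n^{k/(k-1)}$.

Suppose the width were at most $c_0h^\alpha/3$ with probability at least $1-\beta$ throughout $\Sigma$. The interval would then identify the prior with total error at most $4\beta+o(1)<3/4$. This contradicts the total variation bound. Finally, $h^\alpha=M^{-1/\gamma}\ge c'n^{-1/\gamma-\eta}$. $\square$

## 5. Example: Bounds for Bermudan put options

Consider a put with strike $1$ and a positive interest rate. Its discounted payoff at $t_j$ is $(K_j-S_{t_j})^+\wedge1$, where $1>K_1>\dots>K_T>0$ are the discounted strikes.

Suppose first that $P$ is a Black–Scholes law with unknown volatility $\nu\in(0,\Lambda]$. One path determines $\nu$ through
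$$\nu^2=\langle S\rangle_1\Big/\int_0^1S_t^2\,dt.$$
Cap the estimate at $\Lambda$ and take $\hat\sigma(t,\omega)=\hat\nu|\omega_t|$. The misfit vanishes almost surely, so steps (ii) and (iii) give width $4C_\Lambda\varepsilon$. The guarantee holds for every continuous local martingale, and the order $1/n$ cannot be improved.

Now take two dates, $t_1<t_2=1$. Keep the volatility constant up to $t_1$, and let an independent fair coin then set it to $\nu_-$ or $\nu_+$, where $0<\nu_-<\nu_+$. The holder decides at $t_1$ before seeing the coin. Let $p_-(s)<p_+(s)$ be the two Black–Scholes continuation values, and put $z(s)=(K_1-s)^+$.

The plan that consults the coin is compatible with $P$, because $S$ remains a martingale when the coin is revealed. The value of a compatible plan is at most $\bar V(P)$, so
$$\bar V(P)-V(P)\ge\mathbb E_P\Big[\frac{z\vee p_-+z\vee p_+}{2}-z\vee\frac{p_-+p_+}{2}\Big],$$
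with all functions evaluated at $S_{t_1}$.

Near $s=0$ we have $z>p_+$, while $z<p_-$ at $s=K_1$. Hence $p_-<z<p_+$ on an interval, and the right-hand side is positive. For this ordinary put, no sample size brings the optimal width below that constant. Narrower bounds need further information, such as quantitative regularity assumptions or conditional resampling.

## 6. Conclusion

For continuously observed continuous local martingale prices, bounded rewards and diffuse laws, we have determined the optimal width of guaranteed bounds up to universal factors and an additive term $\log(1/\beta)/n$. Hedged primal and dual estimators attain it. Market completeness decides whether the width can vanish for all contracts, and uniqueness of the price separates the rate $1/n$ from the Monte Carlo rate.

The results concern sample size rather than running time. In particular, Theorem 4.2 requires the problem to be solved in the fitted model, and its constant $C_\Lambda$ is far from optimised. The finite-sample characterisation relies on continuous observation. Its analogue for discretely observed prices, and for prices with jumps, is not settled here.

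## Appendix A. Proofs of Lemmas

**Proof of Lemma 2.1.** Put $K=\mu+m$, which is positive since $\mu\ge V(P)\ge0$. Let $\theta$ be the first time at which $\min_aG_a(t)=-K$, and let $B=\{\theta\le1\}$. On $B$, set $Y'=K+1$. On $B^c$, let $Y'$ be $Y$ clipped to $[\mu-2m,K+1]$. Then $|Y'-\mu|\le2m$.

By continuity, $G_a(\theta\wedge1)\ge-K$ for all $a$. It follows that
$$Y'\ge R_a-G_a(\theta\wedge1)\qquad\text{on }\Omega.$$
For every policy $\pi$ and every $Q\in\mathcal M$, optional stopping gives $\mathbb E_QG_\pi(\theta\wedge1)=0$. Hence $V(Q)\le\mathbb E_QY'$.

For each fixed $a$, we have $Y\ge-G_a(1)$, and $G_a$ is a $P$-martingale. Therefore $\mathbb E_P[Y\mid\mathcal F_{\theta\wedge1}]\ge K$ on $B$. This yields
$$m^2P[B]\le\tau^2,\qquad \mathbb E_P[Y'\mathbf 1_B]\le\mathbb E_P[Y\mathbf 1_B]+P[B].$$
On $B^c$, we have $Y'\le Y+(Y-\mu)^2/m$ and $|Y'-\mu|\le|Y-\mu|$. The bound on the mean follows, and
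$$\mathbb E_P(Y'-\mu)^2\le\tau^2+(m+1)^2P[B]\le5\tau^2.\qquad\square$$

**Proof of Lemma 2.2.** We use the following form of the minimax theorem (Sion, 1958). Let a function on a product of two convex sets be affine in each argument. If one set is compact and the function is continuous in that argument, the two optimisations may be interchanged, and the one over the compact set is attained.

The set
$$\mathcal D=\{D\in L^2(P):\mathbb E_PD=1,\ \mathbb E_PD^2\le1+x\}$$
is convex and weakly compact, and
$$\max_{D\in\mathcal D}\mathbb E_P[DY]=\mathbb E_PY+\sqrt x\,\mathrm{sd}_P(Y).$$
Upper certificates form a convex set. Hence some $D\in\mathcal D$ satisfies $\inf_Y\mathbb E_P[DY]=\Psi^+(x)$. This number is finite, and any bounded non-negative function may be added to $Y$. Thus $D\ge0$.

For $Q^+=DP$, we obtain
$$\Psi^+(x)=\inf_G\max_y\mathbb E_{Q^+}\sum_ay_a(R_a-G_a).$$
Plans form a convex weak\*-compact subset of $L^\infty(Q^+)^{\mathcal A}$. A second interchange gives one plan $y$ for which the infimum over $G$ equals $\Psi^+(x)$. Since hedges form a vector space and the infimum is finite, $y$ is compatible with $Q^+$ and has value $\Psi^+(x)$. Hedges that do not depend on the actions show that every trade has mean zero under $Q^+$, so $Q^+\in\mathcal M$.

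Lower certificates also form a convex set. The same argument gives $D\in\mathcal D$ with $\sup_Y\mathbb E_P[DY]=\Psi^-(x)$. Finiteness forces $D\ge0$ and $\mathbb E_P[Dg]=0$ for all trades. Thus $Q^-=DP\in\mathcal M$, and the supremum equals $V(Q^-)$. $\square$

**Proof of Lemma 2.3.** We first decompose $Q$ into martingale laws under which the plan becomes a policy. We then hide the index of the component in the initial part of the path.

*Step 1: Decomposition.* Put $\ell_b(t_j)=\mathbb E_Q[y_b\mid\mathcal F_{t_j}]$. Choose non-negative versions that are additive over extensions, with $\ell_\emptyset=1$ and $\ell_a(1)=y_a$.

For $u\in[0,1)^T$, define a policy $\pi^u$ recursively. Suppose the prefix $b_{j-1}$ has been chosen. At time $t_j$, divide $[0,1)$ into consecutive intervals of lengths
$$\ell_b(t_j)/\ell_{b_{j-1}}(t_j),$$
one for each one-step extension $b$. Let $b_j$ be the extension whose interval contains $u_j$. If the denominator vanishes, take a fixed extension.

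Set $Z_0^u=1$ and
$$Z_j^u=Z_{j-1}^u\,\frac{\ell_{b_j}(t_{j+1})}{\ell_{b_j}(t_j)},$$
with $Z_j^u=0$ whenever $Z_{j-1}^u=0$. If $Z_{j-1}^u>0$, the chosen extension has $\ell_{b_j}(t_j)>0$. Hence $\mathbb E_Q[Z_j^u\mid\mathcal F_{t_j}]=Z_{j-1}^u$. Thus $Z^u=Z_T^u$ is a probability density, and $Z^uQ$ agrees with $Q$ on $\mathcal F_{t_1}$.

Let $b$ have length $j\ge1$, and let $t_j\le s<s'\le t_{j+1}$. Compatibility, applied to a single trade attached to $b$, gives
$$\mathbb E_Q\big[\ell_b(t_{j+1})(S^r_{s'}-S^r_s)\mid\mathcal F_s\big]=0.$$
Multiply by the $\mathcal F_{t_j}$-measurable factor $\mathbf 1\{b_j=b\}Z_{j-1}^u/\ell_b(t_j)$ and sum over $b$. This shows that every trade within $[t_j,t_{j+1}]$ has mean zero under $Z^uQ$. Hence $Z^uQ\in\mathcal M$.

For $a\in\mathcal A$ with prefixes $b_j$, the product telescopes, so that $Q$-almost surely
$$\int\mathbf 1\{\pi^u=a\}Z^u\,du=\prod_{j=1}^T\frac{\ell_{b_j}(t_j)}{\ell_{b_{j-1}}(t_j)}\cdot\frac{\ell_{b_j}(t_{j+1})}{\ell_{b_j}(t_j)}=y_a.\tag{4}$$
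If one of the factors $\ell$ vanishes, both outer expressions are almost surely zero. Summing (4) over $a$ gives $\int Z^u\,du=1$.

*Step 2: Concealment.* Since $Q$ is diffuse, we can partition $\Omega$ into cells $C_1,\dots,C_M\in\mathcal F_{t_1}$, each of probability $1/M$. Draw $\mathbf u=(u^1,\dots,u^M)$ with independent uniform entries in $[0,1)^T$, and put
$$Q_{\mathbf u}=\Big(\sum_i\mathbf 1_{C_i}Z^{u^i}\Big)Q.$$
The cells are known at $t_1$, so $Q_{\mathbf u}\in\mathcal M$. Following $\pi^{u^i}$ on $C_i$ is a policy, whose value under $Q_{\mathbf u}$ is
$$v(\mathbf u)=\sum_i\mathbb E_Q\big[\mathbf 1_{C_i}Z^{u^i}R_{\pi^{u^i}}\big]\le V(Q_{\mathbf u}).$$
The summands are independent and lie in $[0,1/M]$. By (4), their total mean is $v$. Hence $v(\mathbf u)\ge v-\delta$ except with probability at most $1/(M\delta^2)$. This proves (i).

The mixture $\int Q_{\mathbf u}^n\,d\mathbf u$ has density $1$ with respect to $Q^n$ whenever the $n$ paths lie in distinct cells. Its total variation distance from $Q^n$ is therefore at most $n^2/M$. Applying the guarantee to each $Q_{\mathbf u}$ gives
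$$Q^n[U\ge v-\delta]\ge1-\beta-\frac1{M\delta^2}-\frac{n^2}{M}.$$
Letting $M\to\infty$ and then $\delta\to0$ proves (ii). $\square$

**Proof of Lemma 4.1.** Enlarge the space by an independent Brownian motion $B$. Let $(\mathcal G_t)$ be generated by $S$, $B$ and the null sets. Let $\theta$ be the first time at which the misfit over $[0,t]$ exceeds $1$, with $\theta=1$ if this never happens. It is a stopping time for the right-continuous filtration.

On $[0,\theta]$, the quadratic variation is absolutely continuous. Let $\alpha_t$ be a predictable square root of its derivative there, and set $\alpha_t=0$ afterwards. With $\alpha^+$ denoting the pseudo-inverse, define
$$W=\int\alpha^+\,dS+\int(I-\alpha^+\alpha)\,dB.$$
This process is continuous, hence $(\mathcal G_t)$-adapted. It is a Brownian motion by Lévy's theorem, and $dS=\alpha\,dW$ on $[0,\theta]$.

Let $\hat S$ solve $d\hat S_t=\sigma(t,\hat S)\,dW_t$ with $\hat S_0=S_0$. Put $N=(S-\hat S)_{\cdot\wedge\theta}$, $N_t^*=\sup_{s\le t}|N_s|$ and $X=e_\sigma\wedge1$. Then
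$$d\operatorname{tr}\langle N\rangle_t\le(X+\Lambda N_t^*)^2\,dt.$$

For a continuous local martingale $J$ started at zero, Lenglart's inequality gives $\mathbb E\sup|J|\le3\,\mathbb E(\operatorname{tr}\langle J\rangle)^{1/2}$ in any dimension (Revuz and Yor, 1999, Chapter IV, §4). Localise so that $N$ is bounded. On an interval $[s,s']$ of length at most $1/(36\Lambda^2)$, we obtain
$$\mathbb EN_{s'}^*\le\mathbb EN_s^*+\frac{\mathbb EX+\Lambda\,\mathbb EN_{s'}^*}{2\Lambda}.$$
Thus $\mathbb EN_{s'}^*\le2\,\mathbb EN_s^*+\mathbb EX/\Lambda$. Iterating and removing the localisation yields
$$\Lambda\,\mathbb EN_1^*\le2^{\lceil36\Lambda^2\rceil}\,\mathbb EX.$$
On $\{e_\sigma\le1\}$ we have $\theta=1$, and on its complement $X=1$. By (A3),
$$\mathbb E\max_a|R_a(S)-R_a(\hat S)|\le C_\Lambda\,\mathbb EX.\tag{5}$$

Finally, $V(Q)$ is the supremum of $\mathbb ER_\pi(S)$ over $(\mathcal G_t)$-adapted policies, because $B$ is independent of $S$. Likewise, $V(P_\sigma)$ is the supremum of $\mathbb ER_\pi(\hat S)$ over the same policies. Indeed, the conditional law of $\hat S$ given $\mathcal G_t$ depends only on the past of $\hat S$, so backward induction gives the same value in both filtrations. The claim follows from (5). $\square$

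## References

Aksamit, A., Deng, S., Obłój, J., Tan, X., 2019. The robust pricing–hedging duality for American options in discrete time financial markets. Mathematical Finance 29, 861–897.

Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., Eder, M., 2020. Adapted Wasserstein distances and stability in mathematical finance. Finance and Stochastics 24, 601–632.

Barber, R.F., 2020. Is distribution-free inference possible for binary regression? Electronic Journal of Statistics 14, 3487–3524.

Belomestny, D., 2013. Solving optimal stopping problems via empirical dual optimization. Annals of Applied Probability 23, 1988–2019.

Belomestny, D., Bender, C., Schoenmakers, J., 2009. True upper bounds for Bermudan products via non-nested Monte Carlo. Mathematical Finance 19, 53–71.

Brown, D.B., Smith, J.E., Sun, P., 2010. Information relaxations and duality in stochastic dynamic programs. Operations Research 58, 785–801.

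Cai, T.T., Low, M.G., Xia, Y., 2013. Adaptive confidence intervals for regression functions under shape constraints. Annals of Statistics 41, 722–750.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Annals of Statistics 19, 633–667.

Duchi, J., Namkoong, H., 2019. Variance-based regularization with convex objectives. Journal of Machine Learning Research 20.

Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with applications. Electronic Journal of Probability 20.

Glanzer, M., Maier, S., Pflug, G.Ch., 2025. Guaranteed bounds for optimal stopping problems using kernel-based non-asymptotic uniform confidence bands. European Journal of Operational Research.

Haugh, M.B., Kogan, L., 2004. Pricing American options: a duality approach. Operations Research 52, 258–270.

Hobson, D., Neuberger, A., 2016. On the value of being American. arXiv:1604.02269.

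Jacod, J., Yor, M., 1977. Étude des solutions extrémales et représentation intégrale des solutions pour certains problèmes de martingales. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 38, 83–125.

Karandikar, R.L., 1995. On pathwise stochastic integration. Stochastic Processes and their Applications 57, 11–18.

Kolmogorov, A.N., Tikhomirov, V.M., 1961. ε-entropy and ε-capacity of sets in functional spaces. American Mathematical Society Translations, Series 2, 17, 277–364.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221–253.

Longstaff, F.A., Schwartz, E.S., 2001. Valuing American options by simulation: a simple least-squares approach. Review of Financial Studies 14, 113–147.

Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion. 3rd ed., Springer.

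Rogers, L.C.G., 2002. Monte Carlo valuation of American options. Mathematical Finance 12, 271–286.

Schoenmakers, J., Zhang, J., Huang, J., 2013. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. SIAM Journal on Financial Mathematics 4, 86–116.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171–176.

Wu, Y., Rus, V., 2027. Certifying the optimality of a stopping policy. arXiv:2612.47818.
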